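# About the number of phases of the Cancel-and-Tighten algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network flow problem; Minimum mean cycle; Cancel-and-Tighten; Complexity analysis; Lower bound

**Abstract.** Cancel-and-Tighten solves the minimum cost flow problem on a network with $n$ nodes and $m$ arcs by alternating cycle cancellations with cheap updates of the node potentials. Goldberg and Tarjan (1989) bound its number of phases by $O(mn\log n)$ when the potentials are recomputed exactly every $n$ phases. Gauthier, Desrosiers and Lübbecke (2015) propose new updates and claim $O(mn)$ phases. We show that this claim is false and that the earlier bound is tight.

Suppose the potentials are recomputed by the usual shortest path method every $K$ phases. For large $n$ and $3n\le m\le n^2$, the worst case is $\Theta(m(K+n\log 2K))$ phases, for each of the four updates in these papers and every order of cancellation. Without recomputation, there is no bound in terms of $n$ and $m$. Even on an adaptive schedule, these updates need $\Omega(mn)$ recomputations to guarantee $O(mn)$ phases. On dense networks with real costs and $K\le n$, the lower bound extends to all step lengths between the shortest and the longest of the four updates.

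## 1. Introduction

We study the capacitated minimum cost flow problem on a network with $n$ nodes and $m$ arcs. The *minimum mean cycle-canceling* algorithm (MMCC) of Goldberg and Tarjan [4] solves it in $O(m^2n\log n)$ iterations. Radzik and Goldberg [7] remove the logarithm and prove that $O(m^2n)$ is tight.

The faster variant *Cancel-and-Tighten* [4] works in *phases* of $O(m\log n)$ time, in which the potentials are only updated approximately. If they are recomputed exactly every $n$ phases, then $O(mn\log n)$ phases suffice. Király and Kovács [6] recompute them every $\lfloor\sqrt n\rfloor$ phases in their implementation.

Gauthier, Desrosiers and Lübbecke [3] add two updates to the two of [4]. Their Theorem 6 states that the logarithm can be removed here as well, giving $O(mn)$ phases and $O(m^2n\log n)$ time. As described in [3], the exact computation serves only as a stopping test. One may also read it as resetting the potentials, as in [4].

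We show that the phase bound fails under both readings. Under the first, the method is not strongly polynomial. Under the second, the worst case is $\Theta(mn\log n)$ phases. More generally, recomputation every $K$ phases gives
$$\Theta\big(m(K+n\log 2K)\big)$$
phases for each of the four updates, when $3n\le m\le n^2$. For dense networks with real costs and $K\le n$, no step length between these updates does better, even one chosen with knowledge of the whole run. All our lower bounds take the recomputed potentials to be the standard shortest path potentials.

The closest earlier results are the lower bounds for MMCC in [7] and in Cornelissen and Manthey [2]. From them we borrow the idea of pushing flow back and forth with arcs of rapidly decreasing costs. Their conclusions cannot supply the extra logarithm, since MMCC does not incur it. We obtain it by tracking the approximate potentials exactly on a tree, while separate gadgets keep the steps short. Our upper bound refines the argument of [7].

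Section 2 states the algorithm and locates the faulty step in [3]. Section 3 proves the upper bound and then the lower bounds. Section 4 concludes.

## 2. Cancel-and-Tighten algorithm

Our examples are circulation problems, started from the zero flow and zero potentials. Some arcs have negative lower bounds. Translating the flow variables gives the formulation of [3] with the same residual networks. Cycles are always simple and directed.

### 2.1. Residual network and gaps

Let $G(\mathbf x)$ be the residual network of a feasible flow $\mathbf x$, with arc costs $d_{ij}$. Given potentials $\boldsymbol\pi$, the *gap* of a residual arc is minus its reduced cost:
$$g_{ij}:=\pi_i-\pi_j-d_{ij}.$$
The gaps along a path from $i$ to $j$ add up to $\pi_i-\pi_j$ minus the cost of the path. Along a cycle, they add up to minus its cost.

Let $\varepsilon$ be the largest gap, which is $-\hat\mu$ in [3]. An arc is *admissible* if its gap is positive and *tight* if its gap is $\varepsilon$. For a non-optimal flow, let $\varepsilon(\mathbf x)>0$ be minus the minimum mean cost of a residual cycle. We always have $\varepsilon\ge\varepsilon(\mathbf x)$, and some potentials attain equality [4].

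### 2.2. Algorithmic process

A phase consists of three steps, the first of which is optional.

*Reprice.* Compute $\varepsilon(\mathbf x)$. Replace $\boldsymbol\pi$ by the componentwise least nonnegative vector whose gaps are at most $\varepsilon(\mathbf x)$. Equivalently, $-\pi_i$ is the distance to $i$, for lengths $d_{ij}+\varepsilon(\mathbf x)$, from an extra source joined to every node at length zero.

*Cancel.* Cancel admissible cycles, in any order, until none remains. The arcs this creates have negative gaps.

*Tighten.* Let the *level* $L_i$ be the largest number of arcs on an admissible path ending at $i$. Add $qL_i$ to every $\pi_i$, for a step length $q>0$.

In the Tighten step, $\varepsilon$ keeps the value it had before the Cancel step. Let $D$ be the set of residual arcs with $L_i>L_j$. These arcs are not admissible, and $D\neq\emptyset$ if the flow is not optimal. The four updates of [3, Section 3.5.2] are
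$$q_a=\frac{\varepsilon}{n},\quad q_b=\frac{\varepsilon}{1+\max_i L_i},\quad q_c=\frac{\varepsilon}{1+\max_D (L_i-L_j)},\quad q_d=\min_D\frac{\varepsilon-g_{ij}}{1+L_i-L_j}.$$
They satisfy $q_a\le q_b\le q_c\le q_d$. We call any $q\in[q_a,q_d]$ *valid*.

A run stops as soon as the flow is optimal. We provide this test for free, which only strengthens the lower bounds.

**Definition 1.** A run has *period* $K$ if it reprices in phases $K+1,2K+1,\dots$, possibly also in phase 1, and in no other phase.

**Proposition 1.** *After a valid step at a non-optimal flow, every gap is at most $\varepsilon-q\le(1-1/n)\varepsilon$. If a tight arc is the only admissible arc entering its head, then the new largest gap is exactly $\varepsilon-q$ and this arc remains tight.*

**Proof.** The gap of $(i,j)$ changes by $q(L_i-L_j)$. Admissible arcs therefore lose at least $q$. Arcs of $D$ end with gap at most $\varepsilon-q$ because $q\le q_d$. All other gaps remain nonpositive. Some gap must remain positive, so $\varepsilon-q>0$, and the first claim follows. The arc in the second claim has $L_j=L_i+1$, so it loses exactly $q$. □

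### 2.3. Illustrative example: a triangle

Take a directed triangle with unit capacities and costs $-M,-M,2M-1$, where $M$ is large. The first two arcs are tight, the levels are $0,1,2$, and $q_a=q_b=q_c=\varepsilon/3$. The third arc has gap $1-2\varepsilon$. Without repricing, nothing is canceled until $\varepsilon<1/2$, which takes about $\log_{3/2}(2M)$ phases.

The proof of [3, Theorem 6] argues that a phase with a long admissible path, of $L$ arcs, leaves $\varepsilon\le S/(L+1)$. Here $S$ is the sum of the absolute optimal reduced costs of the arcs not yet fixed. In the triangle, $S=1$ and $L=2$, yet the first phase leaves $\varepsilon=2M/3$. The quantity $S$ bounds the total gap of a cycle, but the total gap of a path depends on the potentials.

Update $q_d$, or a single Reprice step, disposes of this example. The network of Section 3.2 resists both.

## 3. Complexity analysis

Section 3.1 gives the upper bound. Sections 3.2 and 3.3 build a network and follow the algorithm on it. Sections 3.4 and 3.5 derive the lower bounds.

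### 3.1. Upper bound: $O(m(K+n\log 2K))$ phases

**Theorem 1.** *With real arc costs, every run with period $K$ and valid steps has $O(m(K+n\log2K))$ phases. This holds even if Reprice returns arbitrary potentials with $\varepsilon=\varepsilon(\mathbf x)$.*

**Proof.** Fix an optimal flow $\mathbf x^*$ and optimal potentials, and let $a_e$ be the absolute optimal reduced cost of arc $e$. Let $\mathbf x^1,\dots,\mathbf x^R$ be the flows at the first $R$ Reprice steps, and put $z_t:=1/\varepsilon(\mathbf x^t)$.

For $t\ge2$, let $W$ be a minimum mean cycle of $G(\mathbf x^t)$, and let $E_t$ be the set of its arcs with negative optimal reduced cost. Put $\delta:=1-z_{t-1}/z_t$ and $\kappa:=K/(n+K)$. We claim that
$$a_ez_t\le n\ \ (e\in E_t),\qquad \sum_{e\in E_t}a_ez_t\ge|W|,\qquad \delta\ge\max\{1/|W|,\kappa\}.\tag{1}$$

The first inequality is the arc fixing rule of [7]. An arc $e\in E_t$ is not residual for $\mathbf x^*$. By flow decomposition [1, Theorem 3.7], it lies on a cycle of $G(\mathbf x^t)$ whose reverse lies in $G(\mathbf x^*)$. This cycle costs at most $-a_e$, so $\varepsilon(\mathbf x^t)\ge a_e/n$. The second inequality holds because $W$ costs $-|W|/z_t$.

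For the third, consider the end of the preceding Cancel step. There $W$ had a non-admissible arc and all gaps were at most $1/z_{t-1}$, so $\delta\ge1/|W|$. Proposition 1 also gives $z_{t-1}/z_t\le e^{-K/n}\le1-\kappa$.

Suppose that $K\le n$, and define the nondecreasing function
$$\Phi(z):=\sum_e\ln\big(1+\kappa\min\{n,a_ez\}\big)\in[0,\,m\ln(1+K)].$$
Write $y_e:=a_ez_t$. The function $y\mapsto y/(1+\kappa y)$ is increasing and subadditive, and $\sum_{E_t}y_e\ge1/\delta$ by (1). Hence
$$\Phi(z_t)-\Phi(z_{t-1})\ge\sum_{E_t}\ln\frac{1+\kappa y_e}{1+\kappa y_e(1-\delta)}\ge\sum_{E_t}\frac{\delta\kappa y_e}{1+\kappa y_e}\ge\frac{\delta\kappa}{\delta+\kappa}\ge\frac\kappa2 .$$
Thus $K(R-1)\le2m(n+K)\ln(1+K)$.

Suppose now that $K>n$. By (1), for each $t\ge2$ some arc has $1\le a_ez_t\le n$. Since $z_t\ge e^{K/n}z_{t-1}$, one arc does so for at most $1+(n/K)\ln n$ values of $t$. Thus $K(R-1)\le m(K+n\ln n)$.

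In both cases $R$ is bounded, and a run with $R$ Reprice steps has at most $K(R+1)$ phases. □

### 3.2. A wheel and two brakes

Let $n\ge200$ and set
$$\lambda:=\lfloor n/8\rfloor,\qquad k:=\lfloor n/20\rfloor,\qquad p:=\lfloor n/80\rfloor,\qquad J:=k-5.$$
Choose integers $K\ge1$ and $1\le T<p^2$. Let $B$ be the least integer greater than $2n(1-1/\lambda)^{-K}$, and put $C_\sigma:=B^{2T+2-\sigma}$ for $0\le\sigma\le2T+2$.

We now define the network $\mathcal N(n,T,K)$. A *link* is an arc with bounds $\pm(T+2)J$. These bounds are never reached, so a link is always residual in both directions. All other arcs have lower bound zero. Unless stated otherwise, costs are zero and capacities are one.

*Wheel.* The wheel has a hub $w_0$ and a rim. With four node sets $U,V,U',V'$ of size $p$, the rim is
$$w_1 - w_2 - w_3 - U\Rightarrow V - w_6 - w_7-\cdots- w_{k+3} - U'\Rightarrow V' - w_1 .$$
Each dash is a link, or one link for each node of the adjacent set. The links form two trees. The *near side* is the tree containing $w_1$, and the *far side* is the tree containing $w_6$. The other arcs of the wheel are:

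- the *feeder* $(w_0,w_1)$, of capacity $J$;
- the *spokes* $(w_j,w_0)$ for $6\le j\le k$;
- distinct *drivers* $e_1,\dots,e_{2T+2}$, where $e_\sigma$ has capacity $J$ and cost $-C_\sigma$.

Drivers of odd index go from $U$ to $V$, and drivers of even index go from $U'$ to $V'$. The wheel has $k+2+4p\le\lambda-1$ nodes.

*Brakes.* The *static brake* is a directed cycle $s_1,\dots,s_\lambda$. The *oscillator* has nodes $o_0,\dots,o_\ell$, links $(o_{i-1},o_i)$ of cost $-1$, and a link $(o_0,o_\ell)$ of cost $-\ell$. A root $r$ has arcs to $w_0$, $s_1$ and $o_0$. We choose $\ell$ so that there are exactly $n$ nodes, which gives $\ell+1\ge n-2\lambda\ge3n/4$.

The network is simple and has at most $2n+2T+2$ arcs. Every residual cycle outside the wheel has cost zero, so the brakes never carry flow.

*Offsets.* For $i$ in the wheel or the static brake, let $-\varphi_i$ be the distance from $r$ to $i$ in $G(\mathbf 0)$, for lengths $d_{ij}+C_0$. Then $-nC_0\le\varphi_i\le-C_0$. Put $\varphi_i:=0$ at all other nodes.

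The costs given to the algorithm are $c_{ij}-\varphi_i+\varphi_j$, where $c_{ij}$ denotes the costs above. They are integers of absolute value at most $B^{2T+3}$. We analyze the equivalent run on the costs $c_{ij}$, obtained by adding $\boldsymbol\varphi$ to all potentials. This run starts from $\boldsymbol\pi=\boldsymbol\varphi$, and Reprice returns the least $\boldsymbol\pi\ge\boldsymbol\varphi$ whose gaps are at most $\varepsilon(\mathbf x)$.

**Definition 2.** A flow is in *stage* $\sigma$, for $1\le\sigma\le2T$, if $e_1,\dots,e_{\sigma-1}$ are saturated, $e_\sigma$ is not, and all later drivers are empty. Potentials are *fresh* if they vanish on $r$ and the oscillator, and elsewhere $-\pi_i$ is the distance from $r$ to $i$ for lengths $d_{ij}+\varepsilon$.

The initial potentials are fresh, with $\varepsilon=C_0$. Conservation of flow on the two sides gives
$$\text{feeder flow}=\text{total spoke flow}=\begin{cases}x(e_\sigma)&\text{in an odd stage }\sigma,\\ J-x(e_\sigma)&\text{in an even stage }\sigma.\end{cases}\tag{2}$$

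**Proposition 2.** *Let $\mathbf x$ be in stage $\sigma$.*

(a) *A negative cycle uses no driver backward and costs more than $-\frac32C_\sigma$. An odd driver occurs on it within a path $w_1w_2w_3\,u\,v\,w_6$, and an even driver within a path $w_kw_{k+1}w_{k+2}w_{k+3}\,u'v'w_1$.*

(b) $C_\sigma/n\le\varepsilon(\mathbf x)\le C_\sigma/4$.

(c) *Reprice returns fresh potentials.*

(d) *If $C_\tau>n\varepsilon$, the backward arc of $e_\tau$ is not admissible.*

**Proof.** (a) If a negative cycle uses $e_\tau$ backward, then $\tau\le\sigma$, and the drivers it uses forward have indices greater than $\tau$. Since $\sum_{\rho>\tau}C_\rho<C_\tau$, its cost is positive, a contradiction. The cost bound follows from $\sum_{\rho\ge\sigma}C_\rho<\frac32C_\sigma$. Without backward drivers, the stated paths are the only ways for a simple cycle to reach and leave a driver.

(b) By (a), a negative cycle has at least six arcs, which gives the upper bound. The drivers $e_{2T+1}$ and $e_{2T+2}$ are empty. Hence any rim node can be reached from any other by a residual path whose arcs have nonpositive costs. In particular, $e_\sigma$ lies on a cycle of cost at most $-C_\sigma$.

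(c) The hub has a residual arc of cost zero into the rim, namely the feeder or a reversed spoke. For $\varepsilon=\varepsilon(\mathbf x)$, all distances from $r$ to the wheel and the static brake are therefore at most $n\varepsilon\le C_0$. So the fresh vector is at least $\boldsymbol\varphi$.

Its gaps are at most $\varepsilon$. This includes the oscillator, because $\varepsilon\ge B^2/n>\ell$. Conversely, any $\boldsymbol\pi\ge\boldsymbol\varphi$ with gaps at most $\varepsilon$ has $\pi_r\ge0$. Summing gaps along shortest paths shows that it dominates the fresh vector.

(d) The paths in (b) give $\pi_i-\pi_j\le n\varepsilon$ for any two rim nodes. The backward arc costs $C_\tau$. □

**Proposition 3.** *Start from fresh potentials and use any one of the four updates. Until the next Reprice step, every Tighten step has $q\le\varepsilon/\lambda$ and replaces $\varepsilon$ by $\varepsilon-q$.*

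**Proof.** The path $r,s_1,\dots,s_\lambda$ is initially tight, and while it is tight, $(s_\lambda,s_1)$ is not admissible. By Proposition 1, the path stays tight and $\varepsilon$ drops by exactly $q$. The level drops by $\lambda-1$ along $(s_\lambda,s_1)$, so $q_a\le q_b\le q_c\le\varepsilon/\lambda$.

Now consider update $q_d$. The arc $(r,o_0)$ is never admissible, because $\pi_r$ stays zero and $\pi_{o_0}\ge0$. We show by induction that the arcs $(o_{i-1},o_i)$ have a common gap $\gamma\ne0$. Initially $\gamma=1$.

The link $(o_0,o_\ell)$ then has gap $\ell\gamma$, so $\ell|\gamma|\le\varepsilon$. The levels on the oscillator are $0,1,\dots,\ell$, in one direction or the other according to the sign of $\gamma$. The step thus replaces $\gamma$ by $\gamma-q\operatorname{sign}\gamma$.

The arc from level $\ell$ to level $0$ contributes $(\varepsilon+\ell|\gamma|)/(\ell+1)$ to the minimum defining $q_d$. This value exceeds $|\gamma|$ and is at most $2\varepsilon/(\ell+1)\le\varepsilon/\lambda$. Along any other arc of $D$, the level drops by at most $\lambda$, so that arc contributes at least $\varepsilon/(\lambda+1)>\varepsilon/\ell\ge|\gamma|$. Hence $|\gamma|<q_d\le\varepsilon/\lambda$, and the new common gap is nonzero. □

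### 3.3. The run on the wheel

**Definition 3.** The Reprice steps cut a run into *intervals*. The initial interval has *index* $0$. An interval that begins with a Reprice step in stage $\sigma$ has index $\sigma$. It is *clean* as long as every cycle canceled in it uses $e_\sigma$ forward and no other driver. For index $0$, clean means that nothing has been canceled.

Throughout this section, consider an interval of index $\sigma\le2T-1$ with at most $K$ Tighten steps. Propositions 2 and 3, and the choice of $B$, give
$$\varepsilon\ge(1-1/\lambda)^K\,C_\sigma/n>2C_{\sigma+1},\qquad\text{and}\qquad\varepsilon\le C_\sigma/4\ \text{ if }\sigma\ge1.\tag{3}$$
We show by induction on the cancellations that the interval stays clean.

The *guards* protect the next driver $e_{\sigma+1}$. If $\sigma+1$ is odd, they are $(w_1,w_2)$, $(w_2,w_3)$ and $(w_3,u)$ for $u\in U$. If $\sigma+1$ is even, they are $(w_{k+3},u')$ for $u'\in U'$.

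**Proposition 4.** *While the interval is clean, all guards are tight.*

**Proof.** A residual arc entering the head of a guard is a guard, a reversed guard, or a backward driver $e_\tau$ with $\tau\le\sigma-1$. Arcs of the last kind are not admissible, by (3) and Proposition 2(d).

With fresh potentials, each head is reached from $r$ by a simple path of tight arcs. Such a path can only arrive through the guards, so all guards are tight. Their reverses then have gap $-\varepsilon$, and Proposition 1 keeps the guards tight. □

**Proposition 5.** *If the interval is clean and the flow is in stage $\sigma+1$, there is no admissible cycle.*

**Proof.** The driver $e_{\sigma+1}$ is empty. A negative cycle $W$ uses a driver, so it meets both sides, and it uses no driver backward.

If $\sigma+1$ is odd, the spokes are empty by (2), so $W$ enters the far side through an odd driver. If $\sigma+1$ is even, the feeder is saturated, so $W$ enters the near side through an even driver. In both cases $W$ contains a guard.

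If $W$ were admissible, its total gap would be at least $\varepsilon>2C_{\sigma+1}$. This contradicts Proposition 2(a) for stage $\sigma+1$. □

**Proposition 6.** *Let $\sigma\ge2$ be even. If the interval is clean and the flow is in stage $\sigma$, then every admissible cycle uses $e_\sigma$ forward and no other driver.*

**Proof.** By (2), the arc $(w_1,w_0)$ and some reversed spoke $(w_0,w_j)$ are residual. Hence $\pi_{w_1}-\pi_i\le2\varepsilon$ for $i\in\{w_0,w_j\}$.

Suppose that an admissible cycle uses an odd driver $e_\tau$, so that $\tau>\sigma$. From $w_1$, it passes through three guards and $e_\tau$. It then follows $w_6,w_7,\dots$ until it meets $w_j$ or takes a spoke to $w_0$. This path has total gap at most $2\varepsilon+C_\tau<3\varepsilon$. But it is admissible and contains three tight arcs, a contradiction.

The cycle therefore uses exactly one driver, an even driver $e_\tau$, on a path of three arcs from $w_{k+3}$ to $w_1$. Put $\theta:=\pi_{w_{k+3}}-\pi_{w_1}$. Admissibility gives $\theta+C_\tau>0$, and the parallel residual path through $e_\sigma$ gives $\theta+C_\sigma\le3\varepsilon$. By (3), $C_\sigma-C_\tau<\frac34C_\sigma$, so $\tau=\sigma$. □

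The odd stages are the slow ones, and we can follow them exactly.

**Proposition 7.** *Let $\sigma$ be odd and put $z:=C_\sigma/\varepsilon$. From the first Reprice step in stage $\sigma$ to the end of that stage, every canceled cycle uses $e_\sigma$ forward and no other driver. Moreover:*

(a) *the first Reprice step sets $z=7$;*

(b) *every later Reprice step adds less than $2$ to $z$;*

(c) *every Tighten step multiplies $z$ by at most $1+1/(\lambda-1)$;*

(d) *the stage ends only when $z>k$.*

**Proof.** Let $F$ be the spanning out-tree of the wheel, rooted at $w_0$, formed by the feeder, the driver $e_\sigma$ and all links of the wheel, directed away from $w_0$. By (2), its arcs are residual throughout the stage. Node $w_i$ has depth $i$. The nodes of $U$, $U'$ and $V'$ have depths $4$, $k+4$ and $2$, respectively. The nodes of $V$ have depth $5$ or $7$.

If every arc of $F$ has gap $\varepsilon$, then
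$$\pi_i=\pi_{w_0}-\varepsilon\cdot\operatorname{depth}(i)+\begin{cases}C_\sigma&\text{on the far side,}\\0&\text{elsewhere.}\end{cases}$$
The other residual arcs of the wheel then have the following gaps.

| Arc | Gap |
|---|---|
| reverse of an arc of $F$ | $-\varepsilon$ |
| spoke $i$, forward | $(z-i)\varepsilon$ |
| spoke $i$, backward | $(i-z)\varepsilon$ |
| odd $e_\tau$ with $\tau>\sigma$ | at most $(3-z)\varepsilon+C_\tau$ |
| even $e_\tau$ with $\tau>\sigma$ | $(z-k-2)\varepsilon+C_\tau$ |
| backward $e_\tau$ with $\tau<\sigma$ | at most $C_\sigma+n\varepsilon-C_\tau$ |

Suppose that $7\le z\le k+1$. Then $C_{\sigma+1}<\varepsilon<C_\sigma$, so the last three rows are negative.

We prove that the following invariant holds before each Cancel step:

- the tree $F$ is tight and $7\le z\le k+1$;
- for some $j\le k$, spokes $6,\dots,j-1$ are saturated and the others are empty;
- every saturated spoke $i$ has $i<z$.

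Consider a Reprice step, and let $j$ be the first empty spoke. Take $z=j+1$ in the table. All gaps are at most $\varepsilon$, and spoke $j$ closes a cycle of arcs with gap $\varepsilon$. Hence $\varepsilon(\mathbf x)=C_\sigma/(j+1)$, and $F$ is a shortest path tree from $w_0$. The fresh potentials therefore make $F$ tight, and the invariant holds.

At the first Reprice step of the stage, all spokes are empty, so $j=6$. This proves (a). The Cancel step that follows saturates spoke 6. At a later Reprice step, spoke $j-1$ is thus saturated, so we already had $z>j-1$. This proves (b).

Under the invariant, the admissible arcs of the wheel are those of $F$ and the empty spokes with $i<z$. Each admissible cycle is a path of $F$ closed by such a spoke, and has residual capacity one. In any order, the Cancel step saturates exactly these spokes. The stage ends if and only if spoke $k$ is among them, which proves (d).

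If the stage does not end, then $z\le k$, and $F$ is the entire admissible network within the wheel. It stays tight by Proposition 1. Proposition 3 gives (c), and the new value of $z$ is at most $k+k/(\lambda-1)\le k+1$. The invariant is preserved. □

### 3.4. The four updates: $\Theta(m(K+n\log 2K))$ phases

**Theorem 2.** *Run the algorithm on $\mathcal N(n,T,K)$ with any one of the four updates and any order of cancellation. Allow any schedule of Reprice steps with at most $K$ Tighten steps per interval. If the run ends after $H$ phases and $R$ Reprice steps, then*
$$R\ge T\qquad\text{and}\qquad H\ge T(\lambda-1)\ln\frac{kT}{7R}.\tag{4}$$

**Proof.** By Propositions 5–7, every interval of index at most $2T-1$ stays clean. A flow in any stage is non-optimal, so the run passes through stages $1,\dots,2T-1$ in order. By Proposition 5, each of these stages needs a Reprice step of its own.

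For odd $\sigma$, let $H_\sigma$ count the phases from the first Reprice step of stage $\sigma$ to the end of the stage. Let $R_\sigma\ge1$ count the Reprice steps among them. Proposition 7 gives
$$k<\big(7+2(R_\sigma-1)\big)\Big(1+\frac1{\lambda-1}\Big)^{H_\sigma}\le7R_\sigma\,e^{H_\sigma/(\lambda-1)}.$$
Take logarithms, sum over the $T$ odd stages, and use the concavity of the logarithm. □

**Theorem 3.** *Let $n\ge200$, $3n\le m\le n^2$ and $K\ge1$. For each of the four updates, the worst case number of phases with period $K$, over simple networks with $n$ nodes and at most $m$ arcs, is $\Theta(m(K+n\log2K))$. The implied constants are absolute. The lower bound holds with integer data and for every order of cancellation.*

**Proof.** The upper bound is Theorem 1. For the lower bound, take $T:=\min\{p^2,\lfloor m/6\rfloor\}-1$. Then $T\ge2$ and $T=\Theta(m)$, and $\mathcal N(n,T,K)$ has at most $m$ arcs.

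With period $K$, we have $H\ge K(R-1)\ge KR/2$. Since $R\ge T$, this gives $H=\Omega(mK)$.

Next, substitute $R\le2H/K$ in (4) and put $y:=H/(T(\lambda-1))$. We obtain
$$ye^y\ge\frac{kK}{14(\lambda-1)}\ge\frac K{40}.$$
Since $e^{2y}-1\ge ye^y$, it follows that $y\ge\frac12\ln(1+K/40)$. Hence $H=\Omega(mn\log2K)$. □

**Theorem 4.** *Let $n\ge200$ and $3n\le m\le n^2$, and use any one of the four updates.*

(a) *Without Reprice steps, the number of phases is unbounded over networks with $n$ nodes and at most $m$ arcs.*

(b) *There is such a network on which every finite run, on any schedule, either has at least $mn\ln n$ phases or satisfies (4) with $T=\Theta(m)$. In particular, as $n\to\infty$, runs with $O(mn)$ phases contain $\Omega(mn)$ Reprice steps.*

**Proof.** (a) By Proposition 5 with $\sigma=0$, nothing is canceled in the first $K$ phases on $\mathcal N(n,1,K)$. The flow is not optimal, and $K$ is arbitrary.

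(b) Take $T$ as in Theorem 3 and $K:=\lceil mn\ln n\rceil$. Either some interval has more than $K$ Tighten steps, or Theorem 2 applies. In the second case, (4) gives $R\ge(kT/7)\,e^{-H/(T(\lambda-1))}$. □

### 3.5. Arbitrary valid steps: dense networks

A fifth update might stop the oscillator by choosing $q=|\gamma|$. On dense networks, there is a brake that no valid steps can stop within $n$ phases.

**Theorem 5.** *Let $n\ge200$ and $1\le K\le n$. There is a simple network with $n$ nodes, $m=\Theta(n^2)$ arcs and real costs on which every run with period $K$ has $\Omega(mn\log2K)$ phases, whatever valid steps it takes and in whatever order it cancels cycles.*

**Proof.** Take $T:=p^2-1$. Choose numbers $\eta_0,\dots,\eta_\ell\in(0,n^{-n})$ that are linearly independent over $\mathbb Q$. Replace the links of the oscillator by links $(o_i,o_j)$ of cost $\eta_j-\eta_i$, for all $i<j$.

Cycles on these nodes still cost zero, and their fresh gaps are less than 1. The static brake still makes $\varepsilon$ drop by exactly $q$. The preceding proofs therefore apply once we show that $q_d\le\varepsilon/\lambda$ in every interval of index at most $2T-1$. We argue by induction over the phases of such an interval. By (3) for the earlier phases, every valid step has $q\ge\varepsilon/n>1$.

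Put $y_i:=\pi_{o_i}+\eta_i$, so that $(o_i,o_j)$ has gap $y_i-y_j$. Let $\nu$ be the number of distinct entries of $\mathbf y$. The level of $o_i$ is the number of distinct entries greater than $y_i$. If $\nu\ge2$, an arc from a smallest entry to a largest entry has level drop $\nu-1$ and gap at least $-\varepsilon$. Hence $q_d\le2\varepsilon/\nu$, and it suffices to prove that $\nu\ge2\lambda$.

Divide the interval into blocks of phases as follows. At the start of a block, let $\mathbf y^\circ$ be the current vector and $\mathbf L^\circ$ its vector of levels. Let $\Delta$ be the difference between the largest and smallest entries of $\mathbf y^\circ$, and suppose that $\Delta<1$. Up to an additive constant, the first phase produces
$$\mathbf y=\mathbf y^\circ+t\,\mathbf L^\circ$$
with $t=q>\Delta$.

If $t>\Delta$, this vector has the same ties as $\mathbf y^\circ$ and the opposite order, so its levels are $\nu-1-L_i^\circ$. If $t<-\Delta$, its levels are $L_i^\circ$. In both cases, the next phase preserves the displayed form. End the block after the first phase that leaves $|t|\le\Delta$.

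A completed block has at least two phases and multiplies $\Delta$ by at most $n$. The value of $\nu$ does not change before the block ends. An interval has at most $n$ phases, so it completes $b\le n/2$ blocks. In particular, $\Delta\le n^{n/2}n^{-n}<1$ at the start of every block, as supposed.

After $b$ blocks, up to a constant,
$$\mathbf y=\boldsymbol\eta+t_1\mathbf L^1+\dots+t_b\mathbf L^b$$
with integer vectors $\mathbf L^1,\dots,\mathbf L^b$. Every tie $y_i=y_j$ places $\eta_i-\eta_j$ in the rational span of $t_1,\dots,t_b$. Comparing each entry with one representative of its class gives $\ell+1-\nu$ such differences, and they are linearly independent over $\mathbb Q$. Therefore
$$\nu\ge\ell+1-b\ge\frac{3n}4-\frac n2\ge2\lambda.\qquad\square$$

### 3.6. Summary and observations

Table 1 applies to each of the four updates, for $3n\le m\le n^2$.

**Table 1.** Worst case number of phases.

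| Use of the exact computation | Earlier statement | This paper |
|---|---|---|
| Reprice in every phase | $O(mn)$ [7, 3] | $\Theta(mn)$ |
| Reprice every $\lfloor\sqrt n\rfloor$ phases, as in [6] | $O(mn\log n)$ [4, 6] | $\Theta(mn\log n)$ |
| Reprice every $n$ phases | $O(mn\log n)$ [4] | $\Theta(mn\log n)$ |
| Stopping test only | $O(mn)$ claimed in [3] | unbounded |

*Origin of the logarithm.* In an odd stage, doubling $z$ takes about $zK$ phases through Reprice steps, or about $n$ phases through Tighten steps. Summing $\min\{zK,n\}$ over $z=8,16,\dots,k$ gives order $n\log2K$ for $K\le n$. When $K=1$, the sum is geometric, which is the saving found in [7].

*Integer costs.* For $K=n$, we have $B=O(n)$. Let $n$ be large and $C\ge n^8$. Take $T$ as large as Theorem 3 allows, subject to $B^{2T+3}\le C$. This gives $\Omega(\min\{n\log(nC),\,mn\log n\})$ phases with integer costs bounded by $C$. In this range, both terms of the phase bound in [4] are tight.

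*Running time.* Charge $m$ operations to a Tighten step, and $mn$ to a Reprice step, as for Karp's algorithm [5]. On the network of Theorem 4(b), a run with $R\le T\sqrt n$ has $\Omega(mn\log n)$ phases. A run with larger $R$ spends $\Omega(m^2n^{3/2})$ on repricing. With these charges, every schedule takes $\Omega(m^2n\log n)$ time, even if the Cancel step is free.

For period $n$, our results refute the phase bound from which [3] derives its running time. They do not rule out a different proof of $O(m^2n\log n)$ time. The bound that remains proved is $O(m^2n\log^2n)$, from [4].

## 4. Conclusion

The improvement of Radzik and Goldberg does not carry over to approximate potentials. With the four known updates and shortest path repricing every $K\le n$ phases, the approximation costs a factor $\Theta(\log2K)$ in the worst case number of phases. On dense networks with real costs, no valid choice of step length avoids this factor.

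Our lower bounds use the fact that Reprice returns shortest path potentials, and we leave open whether another choice of exact potentials does better. They also concern phases, most of which cancel nothing on our networks. Whether Cancel-and-Tighten with period $n$ can cancel asymptotically more than the $\Theta(m^2n)$ cycles of MMCC remains open.
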